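# Spurious Stationary Points in Finite-Cardinality Discretizations of Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hager–Zhang method of Raushan, Ghosh and Peng is tested on objectives $f+G_p$, where $G_p(x)$ consists of $p$ points on a moving curve $G(x)$ and $f$ runs through a library of vector functions. We ask whether the points at which such a method stops become critical for $f+G$ as the discretization is refined. In general they do not, however the finitely many branches are chosen. For every locally Lipschitz compact-valued map $G$ and every ordering cone $K$, we give an exact formula for the least achievable error, in the worst case over $f$. For smoothly varying convex values, this error vanishes exactly when $G(x)+K$ moves by translation. For the curve behind their test map SVM1, it exceeds $0.28$ whenever there are at least two variables. In contrast, the error can always be removed if the discretization is built after $f$ has been added.

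## 1 Introduction

Let $K\subset\mathbb R^m$ be a closed, convex, solid and pointed cone. Subsets of $\mathbb R^m$ are compared by the lower set relations
$$S\preceq^\ell T\iff T\subseteq S+K,\qquad S\prec^\ell T\iff T\subseteq S+\operatorname{int}K .$$
A point $\bar x$ is a *local weakly minimal solution* for $F:\mathbb R^n\rightrightarrows\mathbb R^m$ if no nearby $x$ satisfies $F(x)\prec^\ell F(\bar x)$.

First-order methods are available when $F$ consists of finitely many smooth functions. They include the steepest descent method of Bouza, Quintana and Tammer [2], the conjugate gradient methods of Ghosh et al. [3], and the Hager–Zhang method of Raushan, Ghosh and Peng [1]. Their stopping tests use the length of the steepest descent direction. One motivation given in [2] is that finite problems are a component in the treatment of infinite ones.

The test problems of [1] suggest a precise question about this passage. There, a moving closed curve $G(x)$ is sampled at $p=50$ parameter values, and the same sample is added to many different vector functions $f$.

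> Can $G$ be discretized once, so that for every $f$ the stopping points of the finite problems converge only to critical points of $f+G$?

The difficulty is that a finite set descends, to first order, only if each of its minimal points descends separately. A continuum can also descend because each point is overtaken by a neighbour.

Earlier approximation results concern global solutions. These include stability theorems such as [4, 5] and the vectorization schemes of Eichfelder, Quintana and Rocktäschel [6, 7]. Bouza et al. [8] derive optimality conditions for a fixed Lipschitz map. For scalar problems, convergence of approximately stationary points is the subject of the theory of consistent approximations of Polak [9] and Royset [10]. Tian and Royset [11] show that it can fail for sample averages of nonsmooth functions. We know of no earlier result that rules out all finite-cardinality discretizations or determines the best one.

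We introduce a *deformation modulus* $\Delta_G$ and prove the following.

- Every discretization has error at least $\Delta_G(x)$ at every $x$, already for linear $f$ (Theorem 3.1). Its branches need not be selections of $G$, and their derivatives need not be uniformly bounded.
- One discretization attains the resulting bound on every open set (Theorem 4.1).
- For smoothly varying convex values, $\Delta_G$ vanishes identically only for translations (Theorem 4.2).
- A discretization that may depend on $f$ can always be made free of error (Theorem 4.3).

The tools we borrow are the scalarization of [8], subgradient approximation and Moreau envelopes [12], and mollification [13]. The cone need not be finitely generated, and no convergence theorem from [1] is used.

Section 2 contains the preliminaries. Section 3 proves the lower bound, and Section 4 gives the matching construction and the two remaining theorems. Section 5 treats test problems and cones from [1], and Section 6 concludes.

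## 2 Preliminaries and terminologies

Norms of vectors are Euclidean, and $B_r$ is the closed ball of radius $r$ about $0\in\mathbb R^n$. For $f:\mathbb R^n\to\mathbb R^m$, the matrix $\nabla f(x)\in\mathbb R^{n\times m}$ is the transposed Jacobian. We write $y\preceq_K z$ for $z-y\in K$, and $y\prec_K z$ for $z-y\in\operatorname{int}K$. As in [1], fix $e\in\operatorname{int}K$, let $K^*$ be the dual cone, and put
$$C=\{w\in K^*: w^\top e=1\},\qquad \phi(y)=\max_{w\in C}w^\top y .$$
The set $C$ is compact and convex, and it spans $\mathbb R^m$. The function $\phi$ is sublinear and $K$-monotone, $\phi(y+te)=\phi(y)+t$, and $\phi(y)\le0$ exactly when $y\in-K$.

A *finite map* is a map $F=\{f^1,\dots,f^p\}$ with continuously differentiable branches. An index $j$ is *active* at $x$ if $f^j(x)$ is a $\preceq_K$-minimal element of $F(x)$. The partition set $P_x$ consists of the tuples $a$ that choose one index for each minimal element. The method of [1] computes
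$$(a,u)\in\operatorname*{argmin}_{(a,d)\in P_x\times\mathbb R^n}\ \max_j\phi\big(\nabla f^{a_j}(x)^\top d\big)+\tfrac12\|d\|^2$$
and stops when $\nu_F(x):=\|u\|$ is below a tolerance.

If $\zeta^*$ is the least-norm element of a compact convex set $Z$, then $\max_{\zeta\in Z}\zeta^\top d+\frac12\|d\|^2$ has minimum $-\frac12\|\zeta^*\|^2$, attained at $d=-\zeta^*$. Hence
$$\nu_F(x)=\max_{a\in P_x}\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_j\nabla f^{a_j}(x)C\Big),\tag{1}$$
and an optimal pair $(a,u)$ satisfies $\max_j\phi(\nabla f^{a_j}(x)^\top u)=-\|u\|^2$.

We call $j$ *untied* at $x$ if every branch that equals $f^j$ at $x$ also equals it near $x$. All indices are untied outside the boundaries of the finitely many closed sets $\{f^i=f^j\}$, and hence on a dense set. Adding one function to all branches changes neither the active nor the untied indices.

**Lemma 2.1.** *Let $F$ be a finite map.*

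1. *If $\|d\|\le1$ and $d^\top\nabla f^j(x)v\le-c$ for all active $j$ and all $v\in C$, then $\nu_F(x)\ge c$.*
2. *If $j$ is active and untied at $x$, then $\nu_F(x)\le\|\nabla f^j(x)v\|$ for all $v\in C$.*
3. *For such a $j$ and all $x'$ near $x$, the relation $F(x')\prec^\ell F(x)$ implies $f^j(x')\prec_K f^j(x)$.*

*Proof.* Part 1 follows from (1). So does part 2, since every $a\in P_x$ contains an index whose branch equals $f^j$ near $x$. For part 3, a branch with $f^i(x)\ne f^j(x)$ lies outside the closed set $f^j(x)-K$ at $x$, and therefore also at nearby points. ∎

A *Lipschitz map* will mean a map with nonempty compact values that is locally Lipschitz for the Hausdorff distance. Following [8], we associate with it the function
$$h_F(x,y)=\min_{z\in F(x)}\phi(z-y).$$
This function is Lipschitz on each set $B_r\times\mathbb R^m$. The properties of $\phi$ give
$$h_F(x,y+te)=h_F(x,y)-t,\qquad h_F(x,y)\le0\iff y\in F(x)+K,$$
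$$F(x')\preceq^\ell F(x)-te\iff h_F(x',\cdot)\le h_F(x,\cdot)-t.\tag{2}$$

**Definition 2.1.** The *descent rate* $\kappa_F(\bar x)$ is the supremum of all $c\ge0$ for which there are $d\in B_1$ and $\delta>0$ with
$$F(x+td)\preceq^\ell F(x)-cte\qquad\text{whenever }\|x-\bar x\|\le\delta,\ 0\le t\le\delta.\tag{3}$$
The point $\bar x$ is *critical* if $\kappa_F(\bar x)=0$.

Thus, near a noncritical point, a single direction improves the whole set at a uniform rate. In particular, local weakly minimal solutions are critical.

**Definition 2.2.** A *discretization* of a Lipschitz map $F$ is a sequence of finite maps $F_N$ such that, for every $r$,
$$\epsilon_N(r):=\sup_{B_r\times\mathbb R^m}|h_{F_N}-h_F|\to0 .$$
A point $\bar x$ is a *stopping limit* of $(F_N)$ if, along a subsequence, there are $x_N\to\bar x$ with $\nu_{F_N}(x_N)\to0$.

Finite maps that converge to $F$ locally uniformly in the Hausdorff distance form a discretization. Stopping limits are the cluster points of points that pass the stopping test as the tolerance tends to zero.

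**Definition 2.3.** A pair $(w,\zeta)\in\mathbb R^m\times\mathbb R^n$ is a *touching pair* of $F$ at $x$ if, for some $y$ and some $C^1$ function $\psi$, the function $h_F-\psi$ has a local minimum at $(x,y)$ and $\nabla\psi(x,y)=(\zeta,-w)$. The set $\mathcal N_F(\bar x)$ consists of all limits of touching pairs at points $x_k\to\bar x$.

Geometrically, $w$ is an inner normal of $F(x)+K$, and $\zeta^\top d$ is the speed, measured along $e$, of the corresponding piece of boundary when $x$ moves in direction $d$. We also write $\sigma_F(x,w)=\min_{z\in F(x)}w^\top z$.

**Lemma 2.2.** *Let $F$ be a Lipschitz map.*

1. *The map $\mathcal N_F$ takes values in $C\times\mathbb R^n$, is locally bounded, and has closed graph. For $f\in C^1$,*
$$\mathcal N_{f+F}(x)=\{(w,\zeta+\nabla f(x)w):(w,\zeta)\in\mathcal N_F(x)\}.$$
2. *If $w\in C$, $\chi\in C^1$, and $\sigma_F(\cdot,w)-\chi$ has a local minimum at $x$, then $(w,\nabla\chi(x))$ is a touching pair at $x$. Moreover, for every $\bar x$, every $w\in C$ occurs in some pair of $\mathcal N_F(\bar x)$.*
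3. *We have $\kappa_F(\bar x)=\min\{\|\zeta\|:(w,\zeta)\in\operatorname{conv}\mathcal N_F(\bar x)\}$, and some $d\in B_1$ satisfies $\zeta^\top d\le-\kappa_F(\bar x)$ on $\mathcal N_F(\bar x)$.*

*Proof.* (1) For $t>0$ we have $h_F(x,y-tq)\le h_F(x,y)+t\phi(q)$. So a touching pair satisfies $w^\top q\le\phi(q)$ for all $q$, which means $w\in C$. A local Lipschitz constant of $h_F$ bounds $\|\zeta\|$, and the graph is closed by construction. The formula follows from $h_{f+F}(x,y)=h_F(x,y-f(x))$ and the chain rule.

(2) The inequality $h_F(x',y')\ge\sigma_F(x',w)-w^\top y'$ holds everywhere. It is an equality at $(x,z)$ if $z\in F(x)$ attains $\sigma_F(x,w)$. Hence $\psi(x',y')=\chi(x')-w^\top y'$ gives the required pair. The minimizers of $\sigma_F(\cdot,w)+k\|\cdot-\bar x\|^2$ on $\bar x+B_1$ tend to $\bar x$ as $k\to\infty$. They give touching pairs $(w,\zeta_k)$, and a subsequence converges.

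(3) Let $r$ be the stated minimum. If (3) holds, then (2) gives $\zeta^\top d\le-c$ for all touching pairs near $\bar x$. Hence $c\le r$, and so $\kappa_F(\bar x)\le r$. If $r=0$, take $d=0$.

If $r>0$ is attained at $\zeta^*$, then $d=-\zeta^*/r$ satisfies $\zeta^\top d\le-r$ on $\mathcal N_F(\bar x)$. Let $0<c<r$. By part 1, $\zeta^\top d\le-c$ on $\operatorname{conv}\mathcal N_F(x)$ for all $x$ near $\bar x$. The Clarke subdifferential of a Lipschitz function is the convex hull of the limits of its proximal subgradients [14, Chapter 2]. So each Clarke subgradient of $h_F$ at $(x,y)$ has the form $(\zeta,-w)$ with $(w,\zeta)\in\operatorname{conv}\mathcal N_F(x)$. Lebourg's mean value theorem [14, Chapter 2] now gives $h_F(x+td,y)\le h_F(x,y)-ct$ for all $y$, all $x$ near $\bar x$ and all small $t\ge 0$. By (2), this is (3). ∎

## 3 Deformation modulus and spurious stationary points

Fix a Lipschitz map $G$. If $(G_N)$ discretizes $G$ and $f\in C^1$, then $(f+G_N)$ discretizes $f+G$.

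**Definition 3.1.** The *error* of $(G_N)$ at $\bar x$ is
$$\operatorname{Err}(\bar x)=\sup\big\{\kappa_{f+G}(\bar x): f\in C^1(\mathbb R^n,\mathbb R^m),\ \bar x\text{ is a stopping limit of }(f+G_N)\big\}.$$

The question of the introduction is whether $\operatorname{Err}\equiv0$ can be achieved. The answer is governed by the following quantity, which involves no discretization.

**Definition 3.2.** For $v\in C$ and $V\in\mathbb R^{n\times m}$, put
$$Q(x,v)=\{\zeta:(v,\zeta)\in\operatorname{conv}\mathcal N_G(x)\},\qquad D_x(V)=\sup_{v\in C}\operatorname{dist}\big(Vv,Q(x,v)\big).$$
The *deformation modulus* of $G$ is
$$\Delta_G(x)=\sup_{(w,\zeta)\in\mathcal N_G(x)}\ \min\{D_x(V):Vw=\zeta\}.\tag{4}$$

Here $V$ stands for the derivative of one branch. The constraint $Vw=\zeta$ says that the branch keeps pace with a piece of the boundary. The number $D_x(V)$ measures how far the branch then departs from the motion of the set, as seen by all other normals.

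By Lemma 2.2, the sets $Q(x,v)$ are nonempty, compact and convex. Suppose that $\|\zeta\|\le L$ on $\mathcal N_G(x)$. The matrix $\zeta e^\top$ is feasible in (4) and has $D_x\le2L$. Any $V$ with $D_x(V)\le2L$ satisfies $\|Vv\|\le3L$ on $C$. Since $C$ spans $\mathbb R^m$ and $D_x$ is continuous, the minimum in (4) is attained, and every minimizer satisfies
$$\|V\|\le c_0L,\tag{5}$$
where $c_0$ depends only on $C$. Note that $\Delta_G\equiv0$ when $m=1$, so the obstruction has no scalar counterpart.

We first show that every discretization has active branches that keep pace with a given piece of the boundary.

**Lemma 3.1.** *Let $G_N=\{g_N^j\}_j$ discretize $G$, and let $(w,\zeta)\in\mathcal N_G(\bar x)$. Along a subsequence, there are points $x_N\to\bar x$, indices $j_N$ that are active and untied at $x_N$, and vectors $w_N\in C$, such that*
$$w_N\to w\quad\text{and}\quad V_Nw_N\to\zeta,\qquad\text{where }V_N=\nabla g_N^{j_N}(x_N).$$

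*Proof.* By a diagonal argument, it suffices to treat a touching pair at $\bar x$, given by $\psi$ and $\bar y$. After subtracting $\|\cdot-(\bar x,\bar y)\|^2$ from $\psi$, the local minimum is strict. By uniform convergence, $h_{G_N}-\psi$ then has local minimizers $(x_N',y_N)\to(\bar x,\bar y)$. Write $\nabla\psi(x_N',y_N)=(\zeta_N,-w_N)$. Then $(w_N,\zeta_N)\to(w,\zeta)$, and $w_N\in C$ by Lemma 2.2.

Since $\phi$ is monotone, some minimal element $z_N$ of $G_N(x_N')$ attains $h_{G_N}(x_N',y_N)$. For any $j$ with $g_N^j(x_N')=z_N$ and any $x$,
$$h_{G_N}\big(x,\ y_N+g_N^j(x)-z_N\big)\le\phi(z_N-y_N)=h_{G_N}(x_N',y_N).$$
Therefore $x\mapsto\psi(x,y_N+g_N^j(x)-z_N)$ has a local maximum at $x_N'$. This gives
$$\nabla g_N^j(x_N')w_N=\zeta_N\qquad\text{whenever }g_N^j(x_N')=z_N.\tag{6}$$

Fix $N$ and one such $j$. Choose points $x^k\to x_N'$ at which all indices are untied. At each $x^k$, some active index $i$ satisfies $g_N^i(x^k)\preceq_K g_N^j(x^k)$, and we may assume that $i$ is independent of $k$. In the limit, $g_N^i(x_N')\preceq_K z_N$. Minimality of $z_N$ forces equality, so (6) applies to $i$. Take $j_N=i$ and $x_N=x^k$, with $k$ so large that $\|x_N-x_N'\|\le1/N$ and $\|V_Nw_N-\zeta_N\|\le1/N$. ∎

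The next lemma turns a discrepancy between a branch and the set into a linear objective.

**Lemma 3.2.** *Let $v\in C$, $\xi\in\mathbb R^n$ and $r<\operatorname{dist}(\xi,Q(\bar x,v))$. There is $A\in\mathbb R^{n\times m}$ with $Av=-\xi$ such that $f(x)=A^\top x$ satisfies $\kappa_{f+G}(\bar x)\ge r$.*

*Proof.* If $r\le0$, take $A=-\xi e^\top$. Otherwise, there is a unit vector $d$ with $d^\top(\zeta-\xi)<-r$ for all $\zeta\in Q(\bar x,v)$. The compact convex set
$$Z=\big\{\big(w-v,\ d^\top(\zeta-\xi)+r\big):(w,\zeta)\in\operatorname{conv}\mathcal N_G(\bar x)\big\}$$
is then disjoint from the ray $\{0\}\times[0,\infty)$. Hence some linear functional $(b,\beta)$ is negative on $Z$ and nonnegative on the ray. Since $Z$ contains a point with $w=v$, we have $\beta>0$, and we scale so that $\beta=1$. Put
$$A=-\xi e^\top+d\,\big(b-(b^\top v)e\big)^\top .$$
For $w\in C$, this gives $Aw=-\xi+\big(b^\top(w-v)\big)d$. Thus $Av=-\xi$, and $d^\top(\zeta+Aw)<-r$ on $\operatorname{conv}\mathcal N_G(\bar x)$. The claim follows from Lemma 2.2(1) and (3). ∎

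We can now prove the lower bound.

**Theorem 3.1.** *Let $(G_N)$ be any discretization of $G$, let $\bar x\in\mathbb R^n$, and let $r<\Delta_G(\bar x)$. There is a linear $f$ such that $\bar x$ is a stopping limit of $(f+G_N)$ and $\kappa_{f+G}(\bar x)\ge r$. In particular,*
$$\operatorname{Err}(\bar x)\ge\Delta_G(\bar x).$$

*Proof.* Choose $(w,\zeta)\in\mathcal N_G(\bar x)$ such that $D_{\bar x}(V)>r$ whenever $Vw=\zeta$, and apply Lemma 3.1. We claim that, along a further subsequence, there are $v_N\in C$ with
$$v_N\to v,\qquad V_Nv_N\to\xi,\qquad\operatorname{dist}(\xi,Q(\bar x,v))>r.\tag{7}$$

Suppose first that a subsequence of $(V_N)$ converges to some $V$. Then $Vw=\zeta$, so $D_{\bar x}(V)>r$, and a suitable constant sequence $v_N=v$ satisfies (7).

Otherwise $\|V_N\|\to\infty$, and so $\max_{v\in C}\|V_Nv\|\to\infty$. Let $L$ bound the norms of the second components of $\mathcal N_G(\bar x)$. We have $\|V_Nw_N\|\to\|\zeta\|\le L$, and $C$ is connected. So, for large $N$, some $v_N\in C$ satisfies $\|V_Nv_N\|=L+|r|+1$. Any convergent subsequence of $(v_N,V_Nv_N)$ satisfies (7).

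Now take $A$ and $f$ from Lemma 3.2. By Lemma 2.1(2),
$$\nu_{f+G_N}(x_N)\le\|(A+V_N)v_N\|\to\|Av+\xi\|=0.\qquad∎$$

**Remark 3.1.** By (1) and Lemma 2.2, every $C^1$ function with $\nabla f(\bar x)=A$ has the same two properties. One may therefore also take $f$ to be a strongly $K$-convex quadratic.

Exact stationarity needs only a vanishing perturbation. The matrices $A_N=A-(A+V_N)v_Ne^\top$ tend to $A$ and satisfy $(A_N+V_N)v_N=0$. Suppose in addition that the derivatives of all branches share a Lipschitz constant near $\bar x$. Put $f_N(x)=A_N^\top x+M\|x-x_N\|^2e$, with $M$ large and fixed. Then $x_N$ is a local minimizer of $v_N^\top(f_N+g_N^{j_N})$. By Lemma 2.1(3), it is a local weakly minimal solution for $f_N+G_N$.

## 4 Convergence analysis

We now show that the lower bound is attained. The construction uses quadratic branches, each of which is active only near the point where its derivative was chosen. Write $\Delta_G^*(\bar x)=\inf_{\delta>0}\sup_{\|x-\bar x\|\le\delta}\Delta_G(x)$.

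**Theorem 4.1.** *Every Lipschitz map $G$ has a discretization $(G_N)$ such that, for every $f\in C^1$ and every sequence $x_N\to\bar x$,*
$$\kappa_{f+G}(\bar x)\le\liminf_{N\to\infty}\nu_{f+G_N}(x_N)+\Delta_G^*(\bar x).\tag{8}$$
*Consequently, for every nonempty open set $U\subseteq\mathbb R^n$,*
$$\min_{(G_N)}\ \sup_{x\in U}\operatorname{Err}(x)=\sup_{x\in U}\Delta_G(x).\tag{9}$$

*Proof.* Fix $N$. Let $L\ge1$ be a Lipschitz constant of $h_G$ on $B_{N+1}\times\mathbb R^m$, and put
$$\lambda=\frac1{4NL^2},\qquad\Lambda=1+\frac{1+c_0^2L^2}{2\lambda},\qquad\tau=\frac1{2N\Lambda}.$$

*Step 1: regularization.* For $q\in B_N\times\mathbb R^m$, let
$$H(q)=\min_{q'\in B_{N+1}\times\mathbb R^m}\ h_G(q')+\frac{\|q-q'\|^2}{2\lambda}.\tag{10}$$
The Lipschitz bound shows that $0\le h_G-H\le L^2\lambda/2\le1/N$. It also shows that every minimizer satisfies $\|q-q'\|\le2L\lambda\le1/(2N)$. Therefore $H=h_{\widetilde G}$ on $B_N\times\mathbb R^m$, where
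$$\widetilde G(x)=\Big\{z+s+\frac{\|x-x'\|^2+\|s\|^2}{2\lambda}\,e:\ x'\in B_{N+1},\ z\in G(x'),\ \|s\|\le1\Big\}.$$
The graph $\Gamma$ of $\widetilde G$ over $B_N$ is compact.

*Step 2: one branch for each point of $\Gamma$.* Given $(x_0,z_0)\in\Gamma$, put $y_0=z_0+H(x_0,z_0)e$ and $q_0=(x_0,y_0)$. Then $y_0\preceq_Kz_0$ and $H(q_0)=0$. Let $q'=(x',y')$ be a minimizer in (10) for $q_0$, and write $(q_0-q')/\lambda=(\zeta,-w)$. Since $x'$ is interior to $B_{N+1}$, the pair $(w,\zeta)$ is a touching pair of $G$ at $x'$. Using the same $q'$ in (10) for other $q$ gives
$$H(q)\le(\zeta,-w)^\top(q-q_0)+\frac{\|q-q_0\|^2}{2\lambda}.\tag{11}$$
Let $V$ minimize $D_{x'}$ subject to $Vw=\zeta$. Then $D_{x'}(V)\le\Delta_G(x')$, and $\|V\|\le c_0L$ by (5). Define
$$g(x)=y_0+V^\top(x-x_0)+\Lambda\|x-x_0\|^2e.$$
At $q=(x,\,y_0+V^\top(x-x_0))$, the linear term of (11) vanishes because $Vw=\zeta$. By the choice of $\Lambda$,
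$$H(x,g(x))\le-\|x-x_0\|^2\qquad\text{for }x\in B_N.\tag{12}$$

*Step 3: a finite subfamily.* The open set $\{(x,z):g(x)\prec_Kz+\tau^2e\}$ contains $(x_0,z_0)$. Finitely many such sets cover $\Gamma$. Let $G_N$ consist of the corresponding branches. For $x\in B_N$, (12) and the covering property give
$$G_N(x)\subseteq\widetilde G(x)+K,\qquad\widetilde G(x)+\tau^2e\subseteq G_N(x)+\operatorname{int}K.\tag{13}$$
Hence $H\le h_{G_N}\le H+\tau^2$ on $B_N\times\mathbb R^m$, and $(G_N)$ is a discretization of $G$.

*Step 4: the active branches.* Let $x\in B_N$, and let $g$ be a branch of $G_N$, with data $x_0,x',V$. If $\|x-x_0\|\ge\tau$, then (12) and (13) give
$$g(x)\in\widetilde G(x)+\tau^2e+K\subseteq G_N(x)+\operatorname{int}K,$$
so $g$ is not active at $x$. For an active branch we therefore have $\|x-x_0\|<\tau$, and thus $\|x-x'\|\le1/N$. Since $\nabla g(x)v=Vv+2\Lambda(x-x_0)$ for $v\in C$, it follows that
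$$\operatorname{dist}\big(\nabla g(x)v,\ Q(x',v)\big)\le\Delta_G(x')+\frac1N\qquad\text{for all }v\in C.\tag{14}$$

*Step 5: passage to the limit.* Let $x_N\to\bar x$ and $\kappa=\kappa_{f+G}(\bar x)$. By Lemma 2.2, some $d\in B_1$ satisfies $d^\top(\zeta+\nabla f(\bar x)w)\le-\kappa$ on $\mathcal N_G(\bar x)$. Since $\mathcal N_G$ is locally bounded with closed graph,
$$d^\top(\zeta+\nabla f(x_N)w)\le-\kappa+o(1)$$
uniformly over $\|x'-x_N\|\le1/N$ and $(w,\zeta)\in\operatorname{conv}\mathcal N_G(x')$. Together with (14), this gives
$$d^\top\nabla(f+g)(x_N)v\le-\kappa+\Delta_G^*(\bar x)+o(1)$$
uniformly over the active branches $g$ and over $v\in C$. Lemma 2.1(1) yields (8).

Thus $\operatorname{Err}\le\Delta_G^*$ for this discretization. On an open set, $\Delta_G^*$ and $\Delta_G$ have the same supremum, so (9) follows from Theorem 3.1. ∎

For convex values, the modulus can be read off from the support function, and its vanishing has a simple meaning.

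**Theorem 4.2.** *Let $U$ be open and connected, and let $x_0\in U$. Suppose that $G(x)+K$ is convex for $x\in U$, and that $\nabla_x\sigma_G$ exists and is continuous on $U\times C$. Then, for $x\in U$,*
$$\Delta_G(x)=\sup_{w\in C}\ \min_{Vw=\nabla_x\sigma_G(x,w)}\ \sup_{v\in\operatorname{ext}C}\big\|Vv-\nabla_x\sigma_G(x,v)\big\|,\tag{15}$$
*where $\operatorname{ext}C$ is the set of extreme points of $C$. Moreover, some discretization has $\operatorname{Err}\equiv0$ on $U$ if and only if there is $b:U\to\mathbb R^m$ with*
$$G(x)+K=b(x)+G(x_0)+K\qquad\text{for all }x\in U.\tag{16}$$

*Proof.* Write $\sigma=\sigma_G$. Since $\operatorname{conv}G(x)\subseteq G(x)+K$, the minimax theorem gives
$$h_G(x,y)=\max_{w\in C}\ \big(\sigma(x,w)-w^\top y\big).\tag{17}$$
By Danskin's theorem, the directional derivative of $h_G$ at $(x,y)$ is the support function of the vectors $(\nabla_x\sigma(x,w),-w)$, where $w$ ranges over the maximizers in (17). Hence a touching pair is a convex combination
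$$(w,\zeta)=\sum_i\alpha_i\big(w_i,\nabla_x\sigma(x,w_i)\big)$$
with maximizers $w_i$. The function $\sigma(\cdot,w)-\sum_i\alpha_i\sigma(\cdot,w_i)$ is nonnegative by concavity in $w$. It vanishes at $x$ because the $w_i$ are maximizers. Its gradient at $x$ is therefore zero, that is, $\zeta=\nabla_x\sigma(x,w)$. With Lemma 2.2(2) and continuity, we obtain
$$\mathcal N_G(x)=\{(w,\nabla_x\sigma(x,w)):w\in C\}.\tag{18}$$
In particular, $Q(x,v)=\{\nabla_x\sigma(x,v)\}$ for $v\in\operatorname{ext}C$. The function $v\mapsto\operatorname{dist}(Vv,Q(x,v))$ is convex, because $Q(x,\cdot)$ has a convex graph. Its suprema over $C$ and $\operatorname{ext}C$ thus agree, which proves (15).

The extreme points span $\mathbb R^m$, so at most one matrix has $D_x(V)=0$. Hence $\Delta_G(x)=0$ exactly when $w\mapsto\nabla_x\sigma(x,w)$ is the restriction to $C$ of a linear map. Choose a basis $v_1,\dots,v_m\in C$ and define a $C^1$ function $b$ by $v_i^\top b(x)=\sigma(x,v_i)-\sigma(x_0,v_i)$. Since $U$ is connected, $\Delta_G\equiv0$ on $U$ exactly when
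$$\sigma(x,w)=\sigma(x_0,w)+w^\top b(x)\qquad\text{on }U\times C.$$
By (17), this identity implies (16). Conversely, (16) implies the identity, necessarily with this $b$. The last assertion now follows from (9). ∎

The obstruction comes entirely from fixing the discretization before $f$ is known. To see this, let $(F_N)$ be any discretization of a Lipschitz map $F$, for instance $F_N=f+G_N$. Make the following choices.

- Take $\eta_N\to0$, with $\eta_N>0$, so slowly that $\epsilon_N(r)/\eta_N\to0$ for every $r$.
- Take a smooth probability density $\rho$ supported in $B_1$.
- Take a finite set $Z_N\subset\mathbb R^m$ that comes within $1/N$ of every point of norm at most $N$.

Define
$$H_N(x,z)=\int h_{F_N}(x-\eta_Ns,z)\rho(s)\,ds,\qquad\widehat F_N(x)=\{z+H_N(x,z)e:z\in Z_N\}.$$

**Theorem 4.3.** *The sequence $(\widehat F_N)$ is a discretization of $F$. Each of its stopping limits is critical for $F$, and each local weakly minimal solution for $F$ is one of its stopping limits.*

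*Proof.* The branches are smooth, and $H_N\to h_F$ uniformly on each $B_r\times\mathbb R^m$. Every point $z+h_F(x,z)e$ lies in $F(x)+K$. If $y\in F(x)$ and $\|z-y\|\le1/N$, then
$$\phi\big(z+h_F(x,z)e-y\big)\le\phi(z-y)+\phi(y-z)=O(1/N).$$
Since $F(B_r)$ is bounded, these facts show that $(\widehat F_N)$ is a discretization.

Suppose that (3) holds at $\bar x$ with $c>0$, and put $r=\|\bar x\|+\delta$. Let $\|x-\bar x\|\le\delta/2$ and $\eta_N\le\delta/2$. By (2), the mollification of $h_F(\cdot,z)$ has derivative at most $-c$ at $x$ in the direction $d$. Replacing $h_F$ by $h_{F_N}$ changes its gradient by at most $\|\nabla\rho\|_{L^1}\epsilon_N(r)/\eta_N$. Lemma 2.1(1) gives
$$\nu_{\widehat F_N}(x)\ge c-\|\nabla\rho\|_{L^1}\,\epsilon_N(r)/\eta_N.\tag{19}$$
Hence $\bar x$ is not a stopping limit.

Finally, let $\bar x$ be a local weakly minimal solution. By (2), the function $\Psi(x)=\sup_y[h_F(x,y)-h_F(\bar x,y)]$ is nonnegative near $\bar x$, and $\Psi(\bar x)=0$. The corresponding functions $\Psi_N$ for $\widehat F_N$ are continuous and converge to $\Psi$ locally uniformly. So $\Psi_N+\|\cdot-\bar x\|^2$ has local minimizers $x_N\to\bar x$. If $u$ is the steepest descent direction of $\widehat F_N$ at $x_N$, then
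$$\Psi_N(x_N+tu)\le\Psi_N(x_N)-t\|u\|^2+o(t)\qquad(t\downarrow0).$$
Minimality forces $\|u\|\le2\|x_N-\bar x\|\to0$. ∎

For $p$ equally spaced samples of a smooth curve, $\epsilon_p(r)=O(1/p)$. With $\eta_p=p^{-1/2}$, the loss in (19) is $O(p^{-1/2})$.

## 5 Test problems

The values in this section are derived analytically. The map SVM1 of [1] samples the curve $G(x)=\{g(x,\theta):\theta\in\mathbb R\}$ at $\theta_j=2\pi(j-1)/p$, where
$$g_1(x,\theta)=\sum_{i=1}^n2^{1-i}\big(\cos(x_i+\theta)+\sin(x_i+\theta)\big),\qquad g_2(x,\theta)=\cos^2\Big(\theta+\sum_{i=1}^nx_i\Big).$$
In the first two examples, $K=\mathbb R^2_+$ and $e=(1,1)^\top$.

**Example 5.1 (an avoidable error).** Let $n=1$ and $f(x)=(x^2,(x-2)^2)^\top$, which is the problem MOP1 used in [1]. Then $g(x,\theta)=\gamma(x+\theta)$ with $\gamma(t)=(\cos t+\sin t,\cos^2t)^\top$. The set $G(x)$ does not depend on $x$. Hence $\mathcal N_G=C\times\{0\}$, $\Delta_G\equiv0$ and
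$$\kappa_{f+G}(x)=2\operatorname{dist}(x,[0,2]).$$

The sample nevertheless slides along the curve. For $t\in[5\pi/4,3\pi/2]$, the relation $\gamma(t')\preceq_K\gamma(t)$ forces $t'\equiv t$ modulo $2\pi$, because $s+\sqrt{1-s^2}$ is strictly increasing on $[0,1/\sqrt2]$. All samples on this arc are therefore active and untied.

Let $p\ge9$ and $\alpha=2\pi/p$. There is a sample on the arc within $\alpha$ of $3\pi/2$, and the first component of its branch has derivative at least $2x+\cos\alpha-\sin\alpha$. There is also one within $\alpha$ of $5\pi/4$, and the second component of its branch has derivative at most $2(x-2)-\cos2\alpha$. By Lemma 2.1(3), every
$$x\in\Big(-\frac{\cos\alpha-\sin\alpha}2,\ 2+\frac{\cos2\alpha}2\Big)$$
is a local weakly minimal solution of the sampled problem. For $p=50$ this interval contains $[-0.43,2.48]$, and it increases to $(-\frac12,\frac52)$ as $p\to\infty$. The true critical set is $[0,2]$.

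**Example 5.2 (an unavoidable error).** Let $n\ge2$. We show that $\Delta_G(0)>0.28$.

Consider a touching pair given by $\psi$ at $(x,y)$, and let $\theta$ attain $h_G(x,y)$. As in the proof of (6), the function $\psi(x',y+g(x',\theta')-g(x,\theta))$ has a local maximum at $(x',\theta')=(x,\theta)$. After passing to limits, each $(w,\zeta)\in\mathcal N_G(0)$ thus admits a $\theta$ with
$$w^\top\partial_\theta g(0,\theta)=0,\qquad\zeta=\nabla_xg(0,\theta)w.$$
Put $S=\sum_i2^{1-i}\ge3/2$, $q=(2^{1-i}/S)_{i=1}^n$ and $\mathbf 1=(1,\dots,1)^\top$. At $x=0$ we have $\nabla_xg_1=(\partial_\theta g_1)q$ and $\nabla_xg_2=(\partial_\theta g_2)\mathbf 1$. Hence $Q(0,v)=\{0\}$ at both endpoints $v$ of $C$. It follows that $D_0(V)\ge\|Vw\|$ for all $w\in C$, and so $\Delta_G(0)\ge\|\zeta\|$ for every $(w,\zeta)\in\mathcal N_G(0)$.

With $\theta=5\pi/4+t$ and $\mu=\sqrt2S$, we have $g(0,\theta)=\big(-\mu\cos t,\ \frac12-\sin t\cos t\big)^\top$. Take $w\in C$ proportional to $(\cos\frac\pi4,\ \mu\sin\frac\pi8)$. Replacing $\cos t$ and $\sin t$ by their absolute values shows that the minimizers of $w^\top g(0,\cdot)$ have $t\in[0,\pi/2]$, modulo $2\pi$. The function is strictly convex there, and $t=\pi/8$ is its unique, nondegenerate minimizer. So $\sigma_G(\cdot,w)$ is $C^1$ near $0$, and Lemma 2.2(2) gives a pair with
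$$\zeta=\Big(\sqrt2+\frac1{\mu\sin(\pi/8)}\Big)^{-1}(q-\mathbf 1).$$
The scalar factor exceeds $0.377$, and $\|q-\mathbf 1\|^2=n-2+\|q\|^2\ge5/9$. Therefore
$$\Delta_G(0)>0.28\ \text{ for }n\ge2,\qquad\Delta_G(0)>1\ \text{ for }n\ge10.$$

Thus every discretization of this curve admits a linear $f$ for which the test $\|u\|\le10^{-4}$ of [1] is passed, for infinitely many $N$, at points converging to a point with descent rate above $0.28$. This is a worst case over $f$ and makes no claim about the particular functions tabulated in [1].

**Example 5.3 (balls).** Let $G(x)$ be the ball of radius $r(x)>0$ about the origin, with $r\in C^1$. Then $\sigma_G(x,w)=-r(x)\|w\|$. Suppose that all extreme points of $C$ have the same norm $R$.

Write $w=\sum_i\alpha_iv_i$ as a convex combination of extreme points. If $Vw=-\|w\|\nabla r$, then $\sum_i\alpha_i(Vv_i+R\nabla r)=(R-\|w\|)\nabla r$. So the inner supremum in (15) is at least $(R-\|w\|)\|\nabla r\|$, and $V=-\|w\|\nabla r\,e^\top$ gives equality. Hence
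$$\Delta_G(x)=\Big(R-\min_{w\in C}\|w\|\Big)\|\nabla r(x)\|.$$
This covers all three cones used in [1].

| Cone | $e$ | $\Delta_G/\lVert\nabla r\rVert$ |
|---|---|---|
| $K_1=\mathbb R^m_+$ | $(1,\dots,1)^\top$ | $1-1/\sqrt m$ |
| $K_2=\{y_1/3\le y_2\le3y_1\}$ | $(1,1)^\top$ | $(\sqrt5-1)/\sqrt2$ |
| $K_3=\{y_3\ge\sqrt{90(y_1^2+y_2^2)}\}$ | $(0,0,1)^\top$ | $\sqrt{91}-1$ |

For a growing disc, two fixed objectives already defeat every discretization. Take $n=1$, $m=2$, $K=K_1$ and $r'(0)=1$, and let $f(x)$ be $(0.8x,0)^\top$ or $(0,0.8x)^\top$. In both cases, (18) and Lemma 2.2 give $\kappa_{f+G}(0)\ge0.2/\sqrt2$.

Apply Lemma 3.1 with $w=(\frac12,\frac12)^\top$, so that $V_Nw_N\to-1/\sqrt2$. Along a subsequence, one fixed entry of $V_N$ exceeds $-0.8$. For the corresponding $f$, the row $\nabla f+V_N$ has a positive entry. For large $N$ it also has a negative entry, because $(\nabla f+V_N)w_N\to0.4-1/\sqrt2<0$. By Lemma 2.1(3), the points $x_N$ are local weakly minimal solutions for $f+G_N$, and they converge to the noncritical point $0$.

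## 6 Conclusion

We have determined what the stopping test of a finite-cardinality method can certify about the continuum problem that it approximates. If $G$ is discretized independently of $f$, the least possible error on an open set is exactly the supremum of the deformation modulus (Theorems 3.1 and 4.1). Among smoothly varying convex-valued maps, only translations have zero error (Theorem 4.2). Discretizing the sum $f+G$ instead removes the error without losing local solutions (Theorem 4.3).

Two questions remain open. Our constructions do not minimize the number of branches, and the second requires integrals over $\mathbb R^n$, so economical versions would be useful. It would also be of interest to find the least error when $f$ is restricted to a prescribed finite library.
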